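# Smooth Convex Learning on Heterogeneous Edge Data: The Optimal Error for Each Fixed Number of Commits per Worker

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge devices that cannot upload their data train a shared model by committing updates to a parameter server. The ADSP model gives every worker the same number of commits, lets fast workers train more in between, and tunes the number by search. We determine how much accuracy that number can buy.

Let $M$ workers hold convex $L$-smooth losses with exact gradients. Suppose the average loss has a minimizer of norm at most $B$, at which the local gradients have root-mean-square norm at most $LB$. For every fixed $C$, as $M\to\infty$, the best dimension-free worst-case expected error with $C$ commits per worker is
$$\Theta\big(LB^2\,M^{-1+1/(2^{C+1}-1)}\big).$$
The rates are $M^{-2/3},M^{-6/7},M^{-14/15},\dots$, so one commit already beats the $M^{-1/2}$ rate of SGD. A round-robin method with $O(\log M)$ gradients per commit attains them. The lower bound covers randomized server-scheduled first-order protocols with $CM$ commits, shared in any way, and any finite number of local steps. It also shows that the $M\log\log M$ term in the known complexity of smooth convex finite-sum optimization is necessary. Our results count commits, not wall-clock time.

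## 1 Introduction

Cameras, phones and industrial sensors collect data that is often too large or too private to move. They can still train one model by exchanging updates with a parameter server (PS). Each exchange, called a *commit*, uses a slow link. In a large deployment a device may take part only a few times, or just once (Karimireddy et al. 2020).

Such devices differ in speed and in the data they hold. Hu, Wang, and Wu (2020) proposed ADSP for workers of different speeds. It keeps the commit counts of all workers equal, lets faster workers take more local steps, and searches online for a good target count. Their analysis gives a regret bound of order $\sqrt T$ over $T$ steps. It leaves open how much accuracy a given count can buy, whether equal counts are the right way to share commits, and whether local steps can replace commits.

Finite-sum theory does not settle these questions, because it measures the number of accesses only up to constant factors. Between errors $M^{-1/2}$ and $M^{-1}$, its upper and lower bounds differ by at most a factor $\log\log M$ in accesses. At a fixed number of commits per worker, this leaves a polynomial gap in the error.

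We close the gap with a lower bound and a matching method, *Anchored Round Robin* (ARR). The following statements concern smooth convex losses, exact local gradients and the dimension-free worst case, under the assumptions of Sec. 2.1.

▷ For each fixed $C$, the optimal error with $C$ commits per worker has order $LB^2M^{-1+1/(2^{C+1}-1)}$. No similarity between the workers' Hessians is assumed.

▷ Equal commit counts are optimal up to a factor depending only on $C$. The exponent cannot be improved by dividing the same $CM$ commits differently, or by taking more than $O(\log M)$ local gradients per commit.

▷ Reaching error $LB^2/M$ takes at least $(1-o(1))M\log_2\log_2M$ commits. Hence the $\log\log$ factor in the finite-sum bound of Song, Jiang, and Ma (2020) cannot be removed.

## 2 Background and Motivation

### 2.1 Training in the PS Architecture

There are $M\ge3$ workers. Worker $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize $F=\frac1M\sum_iF_i$.

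**Assumptions.** The constants $L,B,\zeta$ are known, and:

1. Each $F_i$ is convex and has an $L$-Lipschitz gradient.
2. $F$ has a minimizer $W^*$ with $\|W^*\|\le B$.
3. $\frac1M\sum_i\|\nabla F_i(W^*)\|^2\le\zeta^2$, where $\zeta\le LB$.

In one *commit*, the PS selects a worker and sends it a message. The worker evaluates the value and gradient of its own loss at up to $\tau$ adaptively chosen points, and replies. Here $\tau$ is any finite number that does not depend on $d$.

Messages may have any size, and workers may keep state. Every choice may be randomized and may depend on all earlier answers. Overlapping commits, such as those driven by ADSP's timers, are covered: order them by starting time and deliver each reply at once, which only adds information.

The *error* of an output $\widehat W$ is $\mathbb EF(\widehat W)-F(W^*)$. For an integer $C\ge1$, set
$$Z=\max\Big\{1,\frac{M\zeta^2}{L^2B^2}\Big\},\qquad \rho=Z^{1/(2^{C+1}-1)}. \tag{1}$$
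The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

### 2.2 Existing Guarantees

With $C$ synchronous rounds and $\zeta=LB$, the error is $\Omega(LB^2/C^2)$ for the standard span-based or zero-respecting algorithms, however many workers there are (Arjevani and Shamir 2015; Woodworth, Patel, and Srebro 2020). Visiting workers one at a time does better. SGD gives order $M^{-1/2}$, and this order is also known for sampling without replacement (Shamir 2016; Nagaraj, Jain, and Netrapalli 2019).

The VRADA method of Song, Jiang, and Ma (2020) reaches error $\varepsilon$ with
$$O\big(M\log\log M+\sqrt{MLB^2/\varepsilon}\big) \tag{2}$$
component gradients. They discovered a doubly exponential initial phase: after $s$ epochs, each costing at least a full pass, the error is $O(LB^2M^{-1+2^{1-s}})$. Woodworth and Srebro (2016) proved the lower bound $\Omega(M+\sqrt{MLB^2/\varepsilon})$ for sufficiently small $\varepsilon$, on a ball of radius $B$. We know of no earlier proof that the $\log\log M$ factor is needed.

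Other work saves communication by assuming similar Hessians (Khaled and Jin 2022; Jiang, Rodomanov, and Stich 2024). Recent papers study wall-clock time with heterogeneous workers (Mahran, Maranjyan, and Richtárik 2026; Tyurin 2026), a different cost from the one measured here.

### 2.3 Impact of Visiting Every Worker

An informal calculation explains the exponents. Suppose all but $m$ workers have committed once. If their reported gradients could be carried to the current point, the uncertainty in $\nabla F$ would be only $\zeta\sqrt m/M$. The unused workers can take $m$ optimization steps. This suggests an error of
$$\zeta B\sqrt m/M+LB^2/m.$$
For $\zeta=LB$, the two terms balance at $m=M^{2/3}$.

In a later pass, the last $m$ workers have already reported gradients at a point with some error $\Delta$. The unknown part of each gradient then has size $\sqrt{L\Delta}$ instead of $\zeta$. This gives $\Delta_k=B\sqrt{Lm\Delta_{k-1}}/M$, starting from $\Delta_0=\zeta^2/L$. Balancing $\Delta_C$ against $LB^2/m$ gives $\rho LB^2/M$.

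## 3 ARR Overview

ARR draws one random order of the workers and follows it for $C$ passes. Each pass is divided into stages whose lengths first double and then halve. A stage runs corrected SGD and selects one of its iterates as an *anchor*.

There are two corrections. The first estimates the gradient sum of the workers already visited, and is carried from each anchor to the next. The second is the exact gradient sum of the workers not yet visited, at an anchor from the previous pass.

That earlier anchor is taken from the *same position* in the order, even though better anchors are available. As a result, in every pass, the iterate at position $s$ depends on the order only through its first $s-1$ entries. Later workers therefore remain valid test samples, although they have all been visited before.

Anchors come from SVRG (Johnson and Zhang 2013). The carried sum is a staged form of the recursions in SARAH (Nguyen et al. 2017) and ROOT-SGD (Li et al. 2022). Collecting a gradient sum during the preceding pass appears in Ying, Yuan, and Sayed (2020). The shrinking stages and the position-matched anchors produce the new rates.

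## 4 ARR Algorithms and Analysis

### 4.1 The Impact of the Commit Count on Convergence

**Theorem 1 (Lower bound).** *Let $C\ge1$ and suppose $\rho\ge8C$. For every finite $\tau$ and all sufficiently large $d$, every protocol with at most $CM$ commits in total has an instance satisfying Assumptions 1–3 on which*
$$\mathbb EF(\widehat W)-F(W^*)\gtrsim\frac{\rho\,LB^2}{C^2M}.$$

The proof is in Appendix A. The instance has $C$ hidden directions, each split into $M$ shares that almost cancel. A direction becomes usable only after nearly all its shares are collected. A worker cannot find its next share until the previous direction is usable. Almost all commits are therefore spent before the protocol can search for a last direction, which few workers hold.

Random rotations and flat regions follow Woodworth and Srebro (2016). Masking distant queries with a known function is also an existing device; see Bubeck et al. (2019).

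### 4.2 The Stage and Step-Size Schedule

Let $t_0=0$, $m_0=M$ and $n_1=1$. While $m_{j-1}\ge2$, define
$$n_j=\min\{t_{j-1},\lfloor m_{j-1}/2\rfloor\}\ \ (j\ge2),\qquad t_j=t_{j-1}+n_j,\qquad m_j=M-t_j,\qquad r_j=\frac{t_j}{m_j}.$$
Let $J$ be the last index with $r_J\le\rho$. Stage $j\le J$ consists of the positions $S_j=\{t_{j-1}+1,\dots,t_j\}$. The positions after $t_J$ form the *tail*.

Put $\Lambda=J$, or $\Lambda=\min\{J,6\cdot2^C\}$ if $\zeta=LB$. Let $\kappa=c_0\Lambda^2$ for a sufficiently large universal constant $c_0\ge16$. The target errors and step sizes are
$$\Delta_{k,j}=\frac{\kappa LB^2}{Mr_j}\max\{1,Zr_j\}^{2^{-k}},\qquad \eta_{k,j}=\frac{B^2}{n_j\Delta_{k,j}}. \tag{3}$$

### 4.3 Worker and PS Procedures

Let $\pi(s)$ be the worker at position $s$, and write $G_s=\nabla F_{\pi(s)}$. The anchor from stage $j$ of pass $k$ is $y_{k,j}$, with $y_{k,0}=0$ for $k\ge1$. Each $y_{0,j}$ is a dummy point at which every gradient is defined to be zero. Terms multiplied by $t_0=0$ are omitted.

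Starting from $U_{k,0}=0$, the PS maintains
$$U_{k,j}=U_{k,j-1}+\frac1{n_j}\sum_{s\in S_j}\big[t_jG_s(y_{k,j-1})-t_{j-1}G_s(y_{k,j-2})\big],\qquad V_{k,j}=\sum_{s>t_{j-1}}G_s(y_{k-1,j-1}). \tag{4}$$
At position $s\in S_j$ of pass $k$, it uses the direction
$$g_s=G_s(x_s)+\frac{U_{k,j-1}-t_{j-1}G_s(y_{k,j-2})}{M}+\frac{V_{k,j}-m_{j-1}G_s(y_{k-1,j-1})}{M}. \tag{5}$$

**Algorithm 1: ARR**

*Worker:* On receiving a list of points, return the local gradient at each.

*Parameter server:*

1. Draw a uniformly random order $\pi$.
2. For each pass $k=1,\dots,C$:
   - For each stage $j=1,\dots,J$:
     - Start a new sequence at $x_{t_{j-1}+1}=0$.
     - For $s\in S_j$ in order, obtain from worker $\pi(s)$ its gradients at $x_s$, at $y_{k-1,j-1}$ and at $y_{k,0},\dots,y_{k,j-1}$. Set $x_{s+1}=x_s-\eta_{k,j}g_s$.
     - Set $y_{k,j}=x_\theta$ for an independent uniform index $\theta\in S_j$, and compute $U_{k,j}$.
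   - Obtain from each tail worker its gradients at $y_{k,0},\dots,y_{k,J-1}$.
   - Compute $V_{k+1,1},\dots,V_{k+1,J}$ from the replies of this pass.
3. Output $\widehat W=y_{C,J}$.

Each worker commits once per pass and sends at most $J+2=O(\log M)$ gradients.

### 4.4 Convergence Analysis

**Theorem 2 (Convergence).** *Under Assumptions 1–3, in every dimension and for $1\le C\le\log_2M$, ARR uses $C$ commits per worker and satisfies*
$$\mathbb EF(\widehat W)-F(W^*)\lesssim(\log M)^2\,\frac{\rho\,LB^2}{M}.$$
*If $\zeta=LB$, the factor $(\log M)^2$ may be replaced by $4^C$.*

The proof is in Appendix B. We first bound the error on tail workers. We then transfer the bound to every other worker by swapping it with a tail worker. This is a stability argument in the tradition of Bousquet and Elisseeff (2002), used for sampling without replacement by Nagaraj, Jain, and Netrapalli (2019). The corrections (5) are not covered by the usual nonexpansiveness argument, so we prove convergence and stability with one comparison lemma.

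## 5 Performance Comparison

Throughout this section, $\zeta=LB$.

**Corollary 3 (Fixed commit counts).** *Under Assumptions 1–3, for fixed $C$ and $M\to\infty$, the optimal dimension-free worst-case error is*
$$\Theta\big(LB^2M^{-1+1/(2^{C+1}-1)}\big),$$
*with constants depending only on $C$. This holds both with $C$ commits per worker and with $CM$ commits shared freely, for any finite $\tau\ge J+2$.*

*Proof.* Here $Z=M$, so both theorems apply for large $M$. ∎

The table compares orders of error in units of $LB^2$. VRADA is charged only one commit per worker for each epoch.

| Commits per worker | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Synchronous rounds | $1$ | $1$ | $1$ | $1$ |
| SGD guarantee | $M^{-1/2}$ | $M^{-1/2}$ | $M^{-1/2}$ | $M^{-1/2}$ |
| VRADA guarantee | $1$ | $M^{-1/2}$ | $M^{-3/4}$ | $M^{-7/8}$ |
| **ARR and the lower bound** | $M^{-2/3}$ | $M^{-6/7}$ | $M^{-14/15}$ | $M^{-30/31}$ |

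**Corollary 4 (Growing commit counts).** *Under Assumptions 1–3, the number of commits per worker necessary and sufficient for dimension-free worst-case error $LB^2(\log_2M)^3/M$ is $(1+o(1))\log_2\log_2M$. Moreover, any randomized finite-sum algorithm that guarantees error $LB^2/M$ in every dimension needs a budget of at least $(1-o(1))M\log_2\log_2M$ component value-and-gradient evaluations.*

*Proof.* If $C=\lceil\log_2\log_2M\rceil$, then $\rho\le2$ and Theorem 2 gives sufficiency.

For necessity, take the largest $C$ with $2^{C+1}\le\log_2M/(4\log_2\log_2M)$. Then $C=(1-o(1))\log_2\log_2M$ and $\rho\ge(\log_2M)^4$. For large $M$, Theorem 1 gives error above $LB^2(\log_2M)^3/M$. A finite-sum algorithm is a protocol with $\tau=1$, which proves the last statement. ∎

Thus the first term of (2) is necessary for every $\varepsilon\le LB^2/M$.

## 6 Concluding Remarks

For smooth convex losses with exact gradients, each fixed commit count has its own optimal error exponent. Equal commit counts, the rule that ADSP enforces, attain it. Additional local steps do not improve it in the high-dimensional worst case.

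ARR visits workers sequentially, and we make no claim that its running time is optimal. Attaining the same rates in minimum time on workers of different speeds remains open. So does removing the factor of at most $C^2\log^2M$ between our two general bounds.

## Appendix A: Proof of Theorem 1

### A.1 The Instance

Set
$$\alpha=\frac{B}{2\sqrt{C+1}},\qquad \mu=\Big\lceil\frac M\rho\Big\rceil,\qquad \beta=\frac{\alpha\sqrt\mu}{16BM},\qquad a_1=\frac{\zeta}{LB},\qquad a_{k+1}=\sqrt{\beta a_k/2}.$$
Since $\rho\ge8C$, we have $Z=Ma_1^2$ and $M/\rho\le\mu\le2M/\rho\le M/(4C)$. Therefore
$$\frac1{1024(C+1)M\rho}\le\beta^2\le\frac1{M\rho},$$
and $(2a_1/\beta)^2\ge Z\rho=\rho^{2^{C+1}}$. The recursion gives $a_k=\frac\beta2(2a_1/\beta)^{2^{1-k}}$, so
$$1\ge a_1\ge\dots\ge a_C\ge\frac{\beta\rho^2}{2}\ge4\beta,\qquad \beta a_C\gtrsim\frac{\rho}{CM}. \tag{6}$$

Define $\gamma_k=\alpha(a_k-2\beta)$, which lies in $[\alpha a_k/2,\alpha a_k]$. Put
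$$\sigma_k=\beta\gamma_k-a_{k+1}\gamma_{k+1}\quad(k<C),\qquad \sigma_C=\beta\gamma_C.$$
Since $a_{k+1}\gamma_{k+1}\le\alpha\beta a_k/2\le\beta\gamma_k$, we have $0\le\sigma_k\le\alpha/4$.

Draw a uniformly random orthonormal family in $\mathbb R^d$, consisting of $u_1,\dots,u_{C+1}$ and $b_{k,i}$ for $k\le C$ and $i\le M$. With $\bar b_k=\frac1M\sum_ib_{k,i}$, define the *shares*
$$\xi_{k,i}=b_{k,i}-\bar b_k+\beta u_k.$$
Independently, mark a uniformly random set of $\lfloor M/(4C\mu)\rfloor\ge1$ workers. Let $\chi_i$ indicate that worker $i$ is marked. The marked fraction $\lambda$ satisfies $\lambda\ge1/(8C\mu)\ge\rho/(16CM)$.

Write $x_k=\langle u_k,x\rangle$ for $k\ge1$, and let $x_0$ denote the constant $2\alpha$. With $\phi(t)=\frac12\max\{t,0\}^2$, set
$$f_i(x)=\sum_{k=1}^C\Big[\phi\big(a_k(x_{k-1}-\alpha)-\langle\xi_{k,i},x\rangle\big)+\phi(x_k-2\alpha+\sigma_k)\Big]+\chi_i\,\phi(x_C-\alpha-x_{C+1}).$$
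We call these terms *link $k$*, *stop $k$* and the *final term*.

The squared linear parts of their arguments sum to at most $6\|x\|^2$, $\|x\|^2$ and $2\|x\|^2$, respectively. Hence $f_i$ is convex and $9$-smooth. At zero only link 1 is active, so $f_i(0)\le\alpha^2/2$ and $\|\nabla f_i(0)\|\le\sqrt2\,\alpha$. It follows that
$$0\le f_i(x)\le B^2+5\|x\|^2.$$

To mask distant queries, let $w(x)=6\|x\|^2-8B^2$. Let $\psi(t)$ equal $0$ for $t\le-B^2$, equal $t$ for $t\ge B^2$, and equal $(t+B^2)^2/(4B^2)$ in between. Define
$$F_i=\ell\,[\,w+\psi(f_i-w)\,],\qquad \ell=L/4000.$$
Then $F_i\ge\ell f_i$ everywhere, with equality on a neighborhood of the ball of radius $B$. Also $F_i=\ell w$ for $\|x\|\ge4B$.

**Assumption 1.** The map $(a,b)\mapsto b+\psi(a-b)$ is convex and nondecreasing in each argument, so $F_i$ is convex. Its gradient is $\ell[\psi'\nabla f_i+(1-\psi')\nabla w]$. On the ball of radius $4B$ we have $\|\nabla f_i-\nabla w\|\le85B$, and $\psi'$ is $1/(2B^2)$-Lipschitz. Thus $\nabla F_i$ has Lipschitz constant at most $\ell(12+85^2/2)\le L$.

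**Assumptions 2 and 3.** Let $W^*=2\alpha\sum_{k=1}^{C+1}u_k$, which has norm $B$. At $W^*$, link $k$ has argument $\gamma_k$, stop $k$ has argument $\sigma_k$, and the final term is inactive. The choice of $\sigma_k$ cancels every $u_k$ component of the gradient, leaving
$$\nabla F_i(W^*)=-\ell\sum_{k=1}^C\gamma_k(b_{k,i}-\bar b_k).$$
These vectors average to zero, so $W^*$ minimizes $F$. Each has norm at most $\ell\alpha a_1\sqrt C\le\zeta$.

### A.2 Two Properties

**Lemma 1.** *If $\|x\|>4B$ or $x_{C+1}\le\alpha/4$, then $F(x)-F(W^*)\gtrsim\rho LB^2/(C^2M)$.*

*Proof.* If $\|x\|>4B$, then $F(x)\ge88\ell B^2$, while $F(W^*)\le F(0)\le\ell B^2$. Since $\rho\le M$, this suffices.

Now suppose $x_{C+1}\le\alpha/4$, and let $f=\frac1M\sum_if_i$. We have $F(x)-F(W^*)\ge\ell[f(x)-f(W^*)]$. Since $\nabla f(W^*)=0$, the bracket is the sum of the Bregman divergences of the terms of $f$, each of which is nonnegative.

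If $x_C\ge3\alpha/2$, the final terms contribute at least $\lambda\alpha^2/32$. Otherwise stop $C$ contributes at least
$$-\frac{\sigma_C^2}{2}+\frac{\sigma_C\alpha}{2}\ge\frac{\sigma_C\alpha}{4}\ge\frac{\alpha^2\beta a_C}{8}.$$
By (6) and the bound on $\lambda$, both quantities are $\gtrsim\rho B^2/(C^2M)$. ∎

**Lemma 2.** *If $|I|\le M-\mu$, the projection of $u_k$ onto $\operatorname{span}\{\xi_{k,i}:i\in I\}$ has norm at most $\alpha/(16B)$.*

*Proof.* We may assume $I$ is nonempty. Let $v=\sum_{i\in I}c_i\xi_{k,i}$ and $s=\sum_ic_i$. Then
$$\|v\|^2\ge\sum_ic_i^2-\frac{s^2}{M}\ge s^2\Big(\frac1{|I|}-\frac1M\Big)\ge\frac{s^2\mu}{M^2}.$$
Thus $|\langle u_k,v\rangle|=\beta|s|\le(\beta M/\sqrt\mu)\|v\|=\alpha\|v\|/(16B)$. ∎

### A.3 Simulating the Protocol

Run the protocol against the following simulated oracle. It keeps a level $\nu$, initially $0$, and a set $I$ of workers, initially empty.

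When a commit by worker $i$ begins and $\nu<C$, add $i$ to $I$. If now $|I|>M-\mu$, increase $\nu$ by one and reset $I=\{i\}$. The *disclosed* vectors are all $u_k$ and $b_{k,i'}$ with $k\le\nu$, together with $\xi_{\nu+1,i'}$ for $i'\in I$ if $\nu<C$.

Answer the queries of this commit using the formula for $F_i$, but keep in $f_i$ only the links $k\le\nu+1$ and the stops $k\le\nu$. These answers depend only on disclosed vectors. In particular, the simulated run is independent of the marked set.

**Few commits occur at level $C$.** The first increase of $\nu$ takes at least $M-\mu+1$ commits. Each later increase takes at least $M-\mu$ more. Hence at most $C\mu$ commits are answered at level $C$. With probability at least $3/4$, none of them involves a marked worker.

**Undisclosed components cannot be guessed.** Let $P$ project onto the span of the currently disclosed vectors. Given these vectors and the protocol's random seed, the law of the orthonormal family is invariant under orthogonal maps that fix this span pointwise. This follows by induction over disclosures, because the choice of what to disclose next depends only on the history.

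Let $D=CM+C+1$, and let $v$ be any $u_k$ or $\xi_{k,i}$, so that $\|v\|^2\le2$. For a query or output $x$ with $\|x\|\le4B$, invariance gives
$$\mathbb E\big[\langle v-Pv,x\rangle^2\mid\text{history}\big]\le\frac{32B^2}{d-D}.$$
There are at most $(CM\tau+1)D$ such pairs. For large $d$, Markov's inequality and a union bound show that, with probability at least $3/4$, all of them satisfy
$$|\langle v-Pv,x\rangle|\le\alpha a_C/4. \tag{7}$$

**The simulation is exact on both events.** For $\|x\|>4B$, the true and simulated functions both equal $\ell w$. At level $C$, only the final term was omitted, and the worker is unmarked.

It remains to consider $\|x\|\le4B$ and $\nu<C$. Lemma 2 and (7) give $x_{\nu+1}\le\alpha/2$. For $k\ge\nu+2$, the vectors $u_k$ and $\xi_{k,i}$ are orthogonal to the disclosed span, so their inner products with $x$ have absolute value at most $\alpha a_C/4$. Every omitted term therefore has a negative argument, and its value and gradient vanish.

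Thus, with probability at least $1/2$, the true run equals the simulated run and (7) holds. The vector $u_{C+1}$ is always orthogonal to the disclosed span, so the output then satisfies the hypothesis of Lemma 1. Averaging over the random instance gives a fixed instance with the claimed expected error. ∎

## Appendix B: Convergence Proof for ARR

### B.1 Properties of the Schedule

Set $\Delta_{k,0}=\Delta_{k,1}$.

**Lemma 3.** *For $1\le j\le J$ and $1\le k\le C$:*

*(a) $\frac12\min\{t_j,m_j\}\le n_j\le\min\{t_j,m_j\}$. Consecutive positive values of each of $t_j$, $m_j$ and $n_j$ are within constant factors. Also $J\lesssim\log M$, $m_J\ge2$ and $r_J>\rho/4$.*

*(b) $t_j^2/(M^2n_j)\le2r_j/M$ and $m_j^2/(M^2n_j)\le2/(Mr_j)$.*

*(c) $\Delta_{k,j-1}\le4\Delta_{k,j}$, also for $k=0$. Moreover, $\eta_{k,j}L\le1/2$ and $\Delta_{C,J}\le4\kappa\rho LB^2/M$.*

*(d)*
$$\frac LM\Big[\Big(\sum_{l=1}^j\sqrt{r_l\Delta_{k,l}}\Big)^2+\frac{\Delta_{k-1,j}}{r_j}\Big]\le\frac{2\Delta_{k,j}^2}{c_0B^2}.$$

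*Proof.* (a) For $j\ge2$ we have $t_j\le2t_{j-1}$ and $m_j\ge m_{j-1}/2$. In addition, either $t_j=2t_{j-1}$ or $m_j=\lceil m_{j-1}/2\rceil$. This gives the bounds on $n_j$ and shows $3/2\le r_j/r_{j-1}\le4$. Since $r_1=1/(M-1)$ and $\rho\le M^{1/3}$, we get $J\lesssim\log M$ and $m_J=M/(1+r_J)>1$. So $r_{J+1}$ is defined and exceeds $\rho$.

(b) This follows from $n_j\ge t_jm_j/(2M)$.

(c) The first claim follows from $r_j\le4r_{j-1}$. For $1\le r\le\rho$ we have $Zr\ge r^{2^{C+1}}$, so
$$\Delta_{k,j}\ge\frac{\kappa LB^2}{M}\max\{r_j,1/r_j\}. \tag{8}$$
Also $1/n_j\le8\max\{r_j,1/r_j\}/M$, which gives $\eta_{k,j}L\le8/\kappa\le1/2$. The last claim follows from $(Z\rho)^{2^{-C}}=\rho^2$ and $r_J>\rho/4$.

(d) The terms $\sqrt{r_l\Delta_{k,l}}$ are nondecreasing in $l$. If $Z=M$, they grow by a factor of at least $(3/2)^{2^{-C-1}}$. In either case their sum is at most $\Lambda$ times the last term. By (8), the first part of the left side is at most $\Lambda^2\Delta_{k,j}^2/(\kappa B^2)$. By (3), the second part equals $\Delta_{k,j}^2/(\kappa B^2)$. ∎

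### B.2 Comparing Two Runs

Put $h_i(x)=\nabla F_i(x)-\nabla F_i(W^*)$. At the dummy point, $h_i=-\nabla F_i(W^*)$.

Replacing every $G_s$ by $h_{\pi(s)}$ in (4) and (5) leaves $g_s$ unchanged. Indeed, $U_{k,j-1}+V_{k,j}$ changes by $\sum_i\nabla F_i(W^*)=0$, and the coefficients of the current worker sum to $1-t_{j-1}/M-m_{j-1}/M=0$.

In every pass, $x_s$ is determined by the random indices $\theta$ and by $\pi(1),\dots,\pi(s-1)$. Likewise, $y_{k,j}$ is determined by these indices and the first $t_j$ positions. This follows by induction. The only quantity that involves later workers is $V_{k,j}$, and it is a sum over the complement of $\{\pi(1),\dots,\pi(t_{j-1})\}$.

We compare ARR with two reference runs, marked by primes.

**(I) The optimum.** Let $\pi'=\pi$. Every primed point, including the dummy, is $W^*$, and $g'_s=0$. Set $X=\varnothing$ and $\omega=1$.

**(II) A swap.** Fix a position $p\le t_J$, in stage $j(p)$. Let $\pi'$ be $\pi$ with positions $p$ and $M$ exchanged. Run ARR with $\pi'$ and the same indices $\theta$. Set $X=\{p,M\}$ and
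$$\omega=\omega_p=\frac1{n_{j(p)}}+\frac1{m_J}+\frac4{B^2}\sum_{k=1}^C\mathbb E\|\eta_{k,j(p)}\,g_p^{(k)}\|^2,$$
where $g_p^{(k)}$ is the direction at position $p$ in pass $k$.

Call a position *regular* if it is outside $X$. For a point $y$ with counterpart $y'$, define
$$d_s(y)=h_{\pi(s)}(y)-h_{\pi'(s)}(y').$$
For regular $s$ and non-dummy $y$, convexity and smoothness give the co-coercivity inequality
$$\|d_s(y)\|^2\le L\langle d_s(y),y-y'\rangle. \tag{9}$$

Let $\mathcal G_t$ be generated by the indices $\theta$ and by $\pi(s)$ for $s\le t$ or $s\in X$. In both runs, $x_s$ is $\mathcal G_{s-1}$-measurable. Given $\mathcal G_t$, the workers at regular positions after $t$ are exchangeable.

**Lemma 4.** *In both comparisons, for $k,j\ge1$ and every regular $q>t_j$,*
$$\mathbb E\langle d_q(y_{k,j}),y_{k,j}-y'_{k,j}\rangle\le11\omega\Delta_{k,j},\qquad \mathbb E\|y_{k,j}-y'_{k,j}\|^2\le11\omega B^2.$$
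*In comparison (I), also $\sum_{s\in S_j}\mathbb E\|\eta_{k,j}g_s\|^2\le13B^2$.*

*Proof.* We prove (I) first and then (II), each by induction over stages in the order they are run. Fix a stage $(k,j)$.

**Step 1: Earlier anchors.** Let $y=y_{k',l}$ be an earlier anchor and let $q>t_l$. If $q$ is regular, the induction hypothesis and (9) give
$$\mathbb E\|d_q(y)\|^2\le11\omega L\Delta_{k',l}. \tag{10}$$
This also holds for the dummy point and for the anchor $0$. In (I), use $\zeta^2\le L\Delta_{0,l}$ and $LB^2\le\Delta_{k',0}$. In (II), the left side is zero.

If $q\in X$, apply (I) to each of the two runs, both of which use a uniformly random order. This gives $\mathbb E\|d_q(y)\|^2\le44L\Delta_{k',l}$.

**Step 2: Zero-sum combinations.** For exchangeable vectors $d_q$ with $\mathbb E\|d_q\|^2=v$, expanding the square gives
$$\mathbb E\Big\|\sum_qc_qd_q\Big\|^2\le2v\sum_qc_q^2+v\Big(\sum_qc_q\Big)^2.$$
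Let $(c_q)_{q>t_l}$ be deterministic with sum zero. Apply this inequality to the regular positions, whose coefficients sum to $-\sum_{q\in X}c_q$. Bounding the at most two other terms by Step 1 gives
$$\mathbb E\Big\|\sum_{q>t_l}c_qd_q(y_{k',l})\Big\|^2\lesssim L\Delta_{k',l}\Big(\omega\sum_qc_q^2+\sum_{q\in X}c_q^2\Big). \tag{11}$$

**Step 3: The corrections.** Write $d_A$ for the average of $d_q$ over $q\in A$, and let $R=\{t_{j-1}+1,\dots,M\}$. Define
$$\begin{aligned}e(A)={}&\sum_{l=1}^{j-2}\frac{t_l}{M}(d_{S_l}-d_{S_{l+1}})(y_{k,l-1})+\frac{t_{j-1}}M(d_{S_{j-1}}-d_A)(y_{k,j-2})\\&+\frac{m_{j-1}}M(d_R-d_A)(y_{k-1,j-1}).\end{aligned}$$
Unrolling (4) in (5) shows that $g_s-g'_s=d_s(x_s)+e_s$ for $s\in S_j$, where $e_s=e(\{s\})$.

Let $Q$ be the set of regular positions after $t_j$. It contains $M-1$, so $|Q|\ge\max\{1,m_j-2\}\ge m_j/3$. Put $\bar e=e(Q)$. Each summand of $\bar e$ is a combination of the kind in (11).

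- Consider the summand at $y_{k,l-1}$, where $1\le l\le j-1$. By Lemma 3(a,b), $\sum c_q^2\lesssim r_l/M$. Position $M$ has coefficient zero. If $c_p\ne0$, it is one of $n_{j(p)}$ equal coefficients, so $c_p^2\le\omega\sum c_q^2$. The second moment of this summand is therefore $\lesssim\omega Lr_l\Delta_{k,l}/M$.

- For the last summand, $\sum c_q^2\lesssim m_j/M^2\le1/(Mr_j)$. Also $\sum_{q\in X}c_q^2\le2\omega m_j/M^2$, since each such coefficient is $0$ or $1/M$. Its second moment is therefore $\lesssim\omega L\Delta_{k-1,j}/(Mr_j)$.

For regular $s\in S_j$, the difference $e_s-\bar e$ involves only regular positions. By (10) and Lemma 3(a–c),
$$\mathbb E\|e_s-\bar e\|^2\lesssim\omega L\,\frac{t_j^2\Delta_{k,j}+m_j^2\Delta_{k-1,j}}{M^2}\lesssim\omega n_j\frac LM\Big(r_j\Delta_{k,j}+\frac{\Delta_{k-1,j}}{r_j}\Big).$$
None of these implied constants depends on $c_0$. By Minkowski's inequality and Lemma 3(d), a sufficiently large $c_0$ gives
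$$\mathbb E\|\bar e\|^2\le\frac{\omega\Delta_{k,j}^2}{B^2},\qquad \mathbb E\|e_s\|^2\le\frac{\omega n_j\Delta_{k,j}^2}{B^2}. \tag{12}$$

**Step 4: The stage.** Write $n=n_j$, $\eta=\eta_{k,j}$ and $\delta_s=x_s-x'_s$. For regular $s\in S_j$, exchangeability given $\mathcal G_{s-1}$ implies
$$\mathbb E\langle e_s,\delta_s\rangle=\mathbb E\langle\bar e,\delta_s\rangle.$$
Expand $\delta_{s+1}=\delta_s-\eta(d_s(x_s)+e_s)$. Use (9), the bound $2\eta L\le1$, and
$$-2\eta\langle\bar e,\delta_s\rangle\le\|\delta_s\|^2/n+n\eta^2\|\bar e\|^2.$$
Together with (12) and $\eta\Delta_{k,j}=B^2/n$, this yields
$$\mathbb E\|\delta_{s+1}\|^2+\eta\,\mathbb E\langle d_s(x_s),\delta_s\rangle\le\Big(1+\frac1n\Big)\mathbb E\|\delta_s\|^2+\frac{3\omega B^2}{n}. \tag{13}$$

In (I), the stage starts with $\|\delta\|^2\le B^2$. In (II), it starts with $\delta=0$. If the stage contains $p$, then $\delta_s=0$ for all $s\le p$, because the two orders agree before $p$. In that case
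$$\mathbb E\|\delta_{p+1}\|^2\le4\,\mathbb E\|\eta g_p\|^2\le\omega B^2,$$
and we start (13) at $p+1$.

In every case we iterate (13) at most $n$ times from a value at most $\omega B^2$. Its inner products are nonnegative, and $4(1+1/n)^n<11$. Hence
$$\max_{s\in S_j}\mathbb E\|\delta_s\|^2\le11\omega B^2,\qquad \eta\sum_{s\in S_j}\mathbb E\langle d_s(x_s),\delta_s\rangle\le11\omega B^2.$$

For regular $q>t_j$ we have $\mathbb E\langle d_q(x_s),\delta_s\rangle=\mathbb E\langle d_s(x_s),\delta_s\rangle$. This holds by exchangeability if $s$ is regular, and because $\delta_p=0$ if $s=p$. Averaging over the uniform index $\theta$ proves the two main claims.

Finally, in (I), inequalities (9) and (12) give
$$\mathbb E\|\eta g_s\|^2\le\eta\,\mathbb E\langle d_s(x_s),\delta_s\rangle+2B^2/n.$$
Summing over the stage gives $13B^2$. ∎

### B.3 Completing the Proof of Theorem 2

Define
$$D_i(x)=F_i(x)-F_i(W^*)-\langle\nabla F_i(W^*),x-W^*\rangle.$$
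Then $F(x)-F(W^*)=\frac1M\sum_iD_i(x)$ and $0\le D_i(x)\le\langle h_i(x),x-W^*\rangle$. Smoothness gives $\|h_i\|^2\le2LD_i$, and therefore
$$D_i(x)\le2D_i(x')+L\|x-x'\|^2. \tag{14}$$

For a tail position $q$, comparison (I) gives $\mathbb ED_{\pi(q)}(\widehat W)\le11\Delta_{C,J}$.

For $p\le t_J$, worker $\pi(p)$ occupies the tail position $M$ in the swapped run. Apply (I) to that run and (II) to the distance between the outputs. By (14),
$$\mathbb ED_{\pi(p)}(\widehat W)\le22\Delta_{C,J}+11\omega_pLB^2.$$

The last claim of Lemma 4 and the identity $1/m_J=(1+r_J)/M$ give
$$\frac1M\sum_{p\le t_J}\omega_p\le\frac{J+2\rho+52CJ}{M}.$$
Averaging over all positions and using Lemma 3(c),
$$\mathbb EF(\widehat W)-F(W^*)\lesssim\frac{LB^2}{M}\big(\Lambda^2\rho+CJ\big).$$

Since $\Lambda\le J\lesssim\log M$ and $C\le\log_2M$, the first bound of the theorem follows. If $\zeta=LB$, then $\Lambda\le6\cdot2^C$ and $\rho\ge\ln\rho\ge2^{-C-1}\ln M$. Hence $CJ\lesssim4^C\rho$, which gives the second bound. ∎
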